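# Minimum-Volume Enclosing Axis-Aligned Ellipsoids with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $m$ rational points in $\mathbb R^n$, let $V_z>0$ be the least volume of an axis-aligned ellipsoid that contains all but $z$ of them. For every fixed $\delta>0$ and all $\epsilon\in[1/n,1]$, we give a randomized polynomial-time algorithm that encloses all but $O((n^{1/4+\delta}+\epsilon^{-1}\log n)z)$ points in an axis-aligned ellipsoid of volume at most $(1+\epsilon)^nV_z$. No condition number enters these bounds. For fixed $\epsilon$, the best achievable factor in the number of discarded points agrees, up to $O(\log^2n)$, with the best approximation ratio for Minimum $k$-Union. Under the hypergraph Dense versus Random conjecture the exponent $1/4$ is therefore optimal, even if any convex set of volume $2^{\mathrm{poly}(n)}V_z$ may be returned. We then drop convexity. Every finite set has a core set of $O(\epsilon^{-1}\log^2(2/\epsilon))$ points that defines an explicit, generally nonconvex, enclosing region whose volume is within $(1+\epsilon)^n$ of the smallest enclosing axis-aligned ellipsoid. For fixed $k$ and $\epsilon$, such regions match the best $k$ axis-aligned ellipsoids within this factor, in polynomial time and with no additional outliers. They can be learned from a number of samples independent of the dimension.

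**Keywords** Axis-aligned ellipsoids · Outliers · Core sets · Approximation algorithms · Minimum $k$-Union

## 1 Introduction

Axis-aligned ellipsoids serve as bounding regions in graphics and as descriptions of data in machine learning. They have only $2n$ parameters and, unlike balls, do not depend on the unit in which each coordinate is measured. Kumar and Yıldırım [1] gave an approximation algorithm and a core set for the smallest such ellipsoid enclosing a point set. One of their motives was to find an expressive shape that is determined by few points and therefore generalizes well. They closed by proposing two further problems: the version with outliers and the $k$-center version.

For balls, both problems have approximation schemes in arbitrary dimension, based on core sets whose size depends only on the accuracy [2]. For general ellipsoids, the outlier problem is that of computing Rousseeuw's robust estimator [3], and much less is known. Gao, Shan, Srinivas and Vijayaraghavan [4] consider a comparison ellipsoid that misses $z$ points and whose longest and shortest axes have ratio at most $\beta$. They come within $(1+\epsilon)^n$ of its volume by discarding $O(\epsilon^{-1}z\log(4\beta))$ points. Building on [5], they also show, under the Small-Set Expansion conjecture, that the volume factor must depend on $\beta$ if only slightly more than $z$ points are discarded.

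The quantity $\log\beta$ is not bounded in terms of $n$. The best guarantee we know of that does not involve it is folklore: repeatedly deleting the $O(n)$ points that support the current optimal axis-aligned ellipsoid discards $O(nz)$ points.

In this paper, we identify the combinatorial problem that governs the number of discarded points. Let $V_z>0$ be the optimal volume with $z$ outliers. For fixed $\delta>0$ and $1/n\le\epsilon\le1$, our randomized polynomial-time algorithm computes an axis-aligned ellipsoid $\mathcal E$ that misses

$$O\big((n^{1/4+\delta}+\epsilon^{-1}\log n)\,z\big)\ \text{points and satisfies}\quad \operatorname{Vol}\mathcal E\le(1+\epsilon)^nV_z \tag{1}$$

(cf. Theorem 4.2). As in [4], accuracy is measured by the $n$th root of the volume. This is weaker than the factor $1+\epsilon$ in volume obtained in [1] without outliers.

The algorithm rests on a dichotomy for the dual problem of [1]. If the current ellipsoid is too large, then either weights derived from the dual solution give the outliers a noticeable share, or much of the excess volume lies in coordinates that shrink by polynomial factors when the outliers are removed. In the first case we delete points according to these weights. That idea is taken from [4], and we make it deterministic by the charging method of [6]. In the second case we solve an instance of Minimum $k$-Union on $n$ sets, using the algorithm of Chlamtáč, Dinitz and Makarychev [7].

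We also give a converse reduction (cf. Theorem 4.3). Under the hypergraph Dense versus Random conjecture of [7], no polynomial-time algorithm can discard only $n^{1/4-\delta}z$ points, even if it may return any convex set of volume $2^{\mathrm{poly}(n)}V_z$. In particular, this lower bound applies to Rousseeuw's estimator.

Finally, we show that nonconvex regions avoid this barrier. We maximize the dual objective of [1] over uniform weights on a few input points, and take the region of all points of $\mathbb R^n$ that would not improve the choice. With $O(\epsilon^{-1}\log^2(2/\epsilon))$ points, this region encloses the input and is within $(1+\epsilon)^n$ of the optimal axis-aligned ellipsoid in volume (cf. Theorem 5.1). The size is independent of $m$, $n$ and $\beta$, and is optimal up to the logarithmic factor. For fixed $k$ and $\epsilon$, we obtain a polynomial-time algorithm for the $k$-center problem with outliers that returns such regions in place of ellipsoids. Its sample complexity is independent of $n$, whereas a convex output requires $\Omega(n)$ samples.

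The benefit of returning a shape outside the comparison class was shown for balls in [8]. Exchange optimality is a classical tool in experimental design [9] and gives core sets of size linear in $n$ for general ellipsoids [10].

Section 2 fixes notation and states the results that we use. Section 3 prepares the initial point set. Section 4 contains the algorithm, its analysis and the lower bound. Section 5 treats core sets, and Section 6 concludes.

## 2 Optimization Formulation

Let $\mathcal S=\{x^1,\dots,x^m\}\subset\mathbb Q^n$, with repeated points counted separately. An axis-aligned ellipsoid is a set

$$\mathcal E=\Big\{x:\sum_{j=1}^n(x_j-c_j)^2/a_j^2\le1\Big\},\qquad a_j>0.$$

We write $\operatorname{vol}=\operatorname{Vol}/\omega_n$, where $\omega_n$ is the volume of the unit ball, so that $\operatorname{vol}\mathcal E=\prod_ja_j$. For a nonempty finite set $\mathcal T$, let

$$F(\mathcal T):=\inf\{\log\operatorname{vol}\mathcal E:\ \mathcal E\supseteq\mathcal T\text{ an axis-aligned ellipsoid}\}.$$

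This is $-\infty$ if some coordinate is constant on $\mathcal T$. Otherwise the infimum is attained. The problem with $z$ outliers is

$$F^*:=\min\{F(\mathcal T):\mathcal T\subseteq\mathcal S,\ |\mathcal S\setminus\mathcal T|\le z\},\qquad V_z:=\omega_ne^{F^*}.$$

Sections 3 and 4 use the following assumption.

**Assumption 2.1** We have $n\ge2$ and $0\le z<m$, and no $m-z$ input points agree in a coordinate.

The last condition says that $V_z>0$. When it fails, sorting each coordinate finds an optimal subset.

We fix an optimal subset $\mathcal S^*$ and an optimal ellipsoid for it, with semi-axes $a_j^*$. The points of $\mathcal S\setminus\mathcal S^*$ are the *outliers*.

For a probability vector $\sigma$ on $\mathcal T$, let $v_j(\sigma)$ and $W_j(\sigma)$ be the mean and variance of the $j$th coordinate. The dual objective of [1] is

$$D(\sigma):=\frac12\sum_{j=1}^n\log\big(nW_j(\sigma)\big).$$

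If an axis-aligned ellipsoid with semi-axes $a_j$ contains the support of $\sigma$, then averaging its defining inequality gives

$$\sum_{j=1}^nW_j(\sigma)/a_j^2\le1. \tag{2}$$

By the arithmetic-geometric mean inequality, $D(\sigma)\le F(\mathcal T)$.

**Proposition 2.1** ([1, Lemma 4.1 and Theorem 4.2]) *If $F(\mathcal T)>-\infty$, then one can compute in $O(|\mathcal T|n^5)$ operations a probability vector $\sigma$ on $\mathcal T$ and an axis-aligned ellipsoid $\mathcal E\supseteq\mathcal T$ with $\log\operatorname{vol}\mathcal E\le D(\sigma)+1/8$.*

In [1] the set is assumed to be full-dimensional, but the proof uses only that no coordinate is constant.

In the *minimum union problem*, known as Minimum $k$-Union, we are given finite sets $A_1,\dots,A_n$ and an integer $p\le n$. We must select $p$ indices so that the union of the corresponding sets is as small as possible.

**Proposition 2.2** ([7]) *For every fixed $\delta>0$, the minimum union problem on $n$ sets has a polynomial-time $O(n^{1/4+\delta})$-approximation algorithm. Under the hypergraph Dense versus Random conjecture, it has no polynomial-time $O(n^{1/4-\delta})$-approximation algorithm.*

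The conjecture asserts that, in a parameter range specified in [7], a random hypergraph cannot be efficiently distinguished from one with a planted dense part. We use it only through Proposition 2.2. We allow minimum union algorithms to be randomized. By repetition, polynomially many calls then all succeed with high probability.

## 3 Initial Volume Approximation

Suppose that we know one point of $\mathcal S^*$, called the *anchor*, and translate it to the origin. The algorithm will try every input point in this role. A subset of $\mathcal S$ is *anchored* if it contains the anchor. Define

$$r_j(\mathcal T):=\max_{x\in\mathcal T}|x_j|,\qquad r_j^*:=r_j(\mathcal S^*),\qquad \Lambda:=\log(4en)>3.$$

An axis-aligned ellipsoid containing an anchored set $\mathcal T$ has $a_j\ge r_j(\mathcal T)/2$. The one centered at the origin with $a_j=\sqrt n\,r_j(\mathcal T)$ contains $\mathcal T$. As in [1, Sect. 3], it follows that

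$$\sum_j\log\frac{r_j(\mathcal T)}2\le F(\mathcal T)\le\sum_j\log\big(\sqrt n\,r_j(\mathcal T)\big). \tag{3}$$

The two bounds differ by less than $n\Lambda/2$. The next lemma shows that, when points are deleted, a loss of this kind need only be paid in the coordinates that we choose to shrink.

**Lemma 3.1** *Let $\mathcal T'\subseteq\mathcal T$ be anchored. If $r_j(\mathcal T')\le e^{-t}r_j(\mathcal T)$ for all $j$ in a set $J$, then*

$$F(\mathcal T')\le F(\mathcal T)-|J|\,(t-\Lambda/2).$$

*Proof* We may assume that $F(\mathcal T')>-\infty$. Take an optimal ellipsoid for $\mathcal T$. For each $j\in J$, replace $c_j$ by $0$ and $a_j$ by $\sqrt n\,r_j(\mathcal T')$. Each replacement multiplies the volume by at most $2\sqrt n\,e^{-t}$.

The new quadratic function is at most $1+|J|/n$ on $\mathcal T'$. Dilation by $\sqrt{1+|J|/n}$ restores containment and multiplies the volume by at most $e^{|J|/2}$. Since $\log(2\sqrt n)+1/2=\Lambda/2$, the claim follows. □

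Let $h_j$ be the $(z+1)$st largest of $|x_j^1|,\dots,|x_j^m|$. Then $0<h_j\le r_j^*$ by Assumption 2.1. Put

$$\theta:=\max_j\log(r_j^*/h_j). \tag{4}$$

For a given anchor, $\theta$ has at most $mn$ possible values, so it can also be enumerated. Define

$$\mathcal T_0:=\{x\in\mathcal S:|x_j|\le e^\theta h_j\text{ for all }j\},\qquad \zeta:=\max\{0,\theta/n-\Lambda\}. \tag{5}$$

To *trim* an anchored set $\mathcal T$ means to choose $j$ maximizing $r_j(\mathcal T)/h_j$ and delete the points with $|x_j|>h_j$. This removes at most $z$ points.

The next lemma shows that the initial excess in log-volume is polynomially related to what one final trim can remove. This will make the number of discarded points independent of the magnitudes in the input.

**Lemma 3.2** *We have $\mathcal S^*\subseteq\mathcal T_0$ and $F(\mathcal T_0)-F^*\le n^2(\zeta+2\Lambda)$. Furthermore, if $\mathcal T$ is anchored and $F(\mathcal T)>F^*$, then trimming decreases $F(\mathcal T)$ by at least $\zeta$.*

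*Proof* The inclusion follows from (4). Since $r_j(\mathcal T_0)\le e^\theta r_j^*$, (3) gives $F(\mathcal T_0)-F^*\le n(\theta+\Lambda/2)$. Now use $\theta\le n(\zeta+\Lambda)$.

If $F(\mathcal T)>F^*$, then (3) gives $\sum_j\log(r_j(\mathcal T)/r_j^*)\ge-n\Lambda/2$. Also, $\sum_j\log(r_j^*/h_j)\ge\theta$. Hence the trimmed coordinate satisfies $\log(r_j(\mathcal T)/h_j)\ge\theta/n-\Lambda/2$. By Lemma 3.1, $F$ decreases by at least $\theta/n-\Lambda$. Since deleting points never increases $F$, the decrease is at least $\zeta$. □

## 4 Algorithm

Let $\mathcal A$ be an $\alpha$-approximation algorithm for the minimum union problem on $n$ sets. Let $1/n\le\epsilon\le1$, and put

$$\xi:=\epsilon n/8\ge1/8,\qquad H:=1+\tfrac12+\dots+\tfrac1n.$$

Given $\sigma$ with all variances positive, define

$$\pi_i:=\frac{\sigma_i}2\Bigg(1+\sum_{j=1}^n\frac{(x_j^i-v_j(\sigma))^2}{nW_j(\sigma)}\Bigg). \tag{6}$$

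By the definition of variance, $\pi$ is again a probability vector.

**Algorithm 4.1** Axis-aligned ellipsoid with outliers

- Step 0. Input: $\mathcal S$ with an anchor at the origin, $z$, $\epsilon$, a value $\theta\ge0$ and a target $\tau$.
- Step 1. Compute $\mathcal T_0$ and $\zeta$ from (5). Set $\mathcal T\leftarrow\mathcal T_0$ and give each point load $0$.
- Step 2. If $F(\mathcal T)=-\infty$, go to Step 6. Otherwise compute $\sigma$ by Proposition 2.1 and set $g\leftarrow D(\sigma)-\tau$. If $g\le\xi+\zeta$, go to Step 6.
- Step 3. For $p=1,\dots,n$, set $t_p\leftarrow\max\{\Lambda,\,g/(2pH)\}$ and use $\mathcal A$ to select $p$ of the sets $A_j:=\{x\in\mathcal T:|x_j|>e^{-t_p}r_j(\mathcal T)\}$, $j=1,\dots,n$.
- Step 4. If one of these selections has a union of at most $\alpha z$ points, delete one such union from $\mathcal T$ and go to Step 2.
- Step 5. Raise the load of each $x^i\in\mathcal T$ at rate $\pi_i$ until a point other than the anchor has load $1$. Delete all such points and go to Step 2.
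- Step 6. Trim $\mathcal T$. Return the ellipsoid given for $\mathcal T$ by Proposition 2.1 or, if $F(\mathcal T)=-\infty$, any axis-aligned $\mathcal E\supseteq\mathcal T$ with $\log\operatorname{vol}\mathcal E\le\tau$.

The set $\mathcal T$ remains anchored. Each return to Step 2 follows a deletion, so there are at most $m$ iterations for any input.

### 4.1 Analysis of the Algorithm

We call a run *correctly initialized* if the anchor lies in $\mathcal S^*$, $\theta$ is given by (4), and $F^*\le\tau\le F^*+\xi$. The lemmas below concern such a run. For anchored $\mathcal T$ with $F(\mathcal T)>-\infty$, define

$$d_j:=\log\frac{r_j(\mathcal T)}{r_j^*},\qquad G(\mathcal T):=\sum_{j:\,d_j\ge\Lambda}d_j.$$

We start with the dichotomy described in the introduction.

**Lemma 4.1** *Let $\sigma$ be a probability vector on $\mathcal T$ with positive variances, and let $\gamma$ be the total weight that $\pi$ gives to the outliers. If $\gamma\le1/4$, then*

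$$D(\sigma)-F^*\le G(\mathcal T)+16\gamma n\Lambda.$$

*Proof* Let $O$ index the outliers in $\mathcal T$. Put

$$w:=\sum_{i\in O}\sigma_i,\qquad \gamma_j:=\sum_{i\in O}\sigma_i(x_j^i-v_j)^2/W_j.$$

By (6), $w\le2\gamma\le1/2$ and $\sum_j\gamma_j\le2\gamma n$. Thus $J:=\{j:\gamma_j>1/4\}$ has at most $8\gamma n$ elements. We split the sum

$$D(\sigma)-F^*=\frac12\sum_j\log\frac{nW_j}{(a_j^*)^2}$$

according to membership in $J$.

Let $W_j'$ be the variances of $\sigma$ conditioned on $i\notin O$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{i\notin O}\sigma_i(x_j^i-v_j)\Big)^2=\Big(\sum_{i\in O}\sigma_i(x_j^i-v_j)\Big)^2\le w\gamma_jW_j.$$

Hence, for $j\notin J$,

$$W_j'\ge\frac{W_j}{1-w}\Big(1-\gamma_j-\frac{w\gamma_j}{1-w}\Big)\ge(1-2\gamma_j)W_j\ge e^{-4\gamma_j}W_j.$$

The conditioned measure is supported on $\mathcal S^*$. Therefore (2) and $\log s\le s-1$ give

$$\sum_{j\notin J}\log\frac{nW_j'}{(a_j^*)^2}\le n-(n-|J|)=|J|.$$

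The coordinates outside $J$ thus contribute at most $|J|/2+2\sum_j\gamma_j\le8\gamma n$.

For $j\in J$, we use $W_j\le r_j(\mathcal T)^2$ and $a_j^*\ge r_j^*/2$. The contribution of $j$ is at most $\Lambda/2+d_j$. Hence $J$ contributes at most

$$\tfrac32\Lambda|J|+G(\mathcal T)\le12\gamma n\Lambda+G(\mathcal T).$$

Adding the two bounds and using $\Lambda>2$ completes the proof. □

The next lemma shows that Steps 3 and 4 take care of the term $G(\mathcal T)$.

**Lemma 4.2** *If $G(\mathcal T)\ge g/2$ at Step 3, then Step 4 makes a deletion. Every deletion in Step 4 decreases $F(\mathcal T)$ by at least $g/(4H)$.*

*Proof* List the values $d_j\ge\Lambda$ as $d_{(1)}\ge d_{(2)}\ge\cdots$. Their sum is at least $g/2$, so $d_{(p)}\ge g/(2pH)$ for some $p$. Thus at least $p$ coordinates have $d_j\ge t_p$.

For each of them, $e^{-t_p}r_j(\mathcal T)\ge r_j^*$, so $A_j$ consists of outliers. The minimum union of $p$ sets therefore has at most $z$ points, and $\mathcal A$ finds a union of at most $\alpha z$ points.

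By Lemma 3.1, deleting the union of $p$ sets defined with $t_p$ decreases $F$ by at least $p(t_p-\Lambda/2)\ge pt_p/2\ge g/(4H)$. □

We now count the deleted points.

**Lemma 4.3** *Step 4 makes at most $1+8H\log(16n^2\Lambda)$ deletions. Step 5 deletes at most $256\Lambda z/\epsilon$ points in total.*

*Proof* Whenever Step 3 is reached, Proposition 2.1 gives

$$\xi+\zeta<g\le F(\mathcal T)-\tau\le g+\xi\le2g.$$

By Lemma 4.2, each deletion in Step 4 multiplies $F(\mathcal T)-\tau$ by at most $1-1/(8H)$. Step 5 does not increase this quantity. By Lemma 3.2, its initial value is at most $n^2(\zeta+2\Lambda)\le16n^2\Lambda(\xi+\zeta)$. This proves the first assertion.

Whenever Step 5 is reached, $G(\mathcal T)<g/2$ by Lemma 4.2, and $g\le D(\sigma)-F^*$. Lemma 4.1 then gives

$$\gamma\ge\min\Big\{\frac14,\frac g{32n\Lambda}\Big\}\ge\frac\epsilon{256\Lambda}.$$

The outliers thus receive at least this fraction of all load ever assigned. Each receives at most $1$, so the total load is at most $256\Lambda z/\epsilon$. Every point deleted in Step 5 has load $1$, which proves the second assertion. □

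We can now state the main result.

**Theorem 4.1** *Let Assumption 2.1 hold and let $1/n\le\epsilon\le1$. In polynomial time, with polynomially many calls to an $\alpha$-approximation algorithm for the minimum union problem on $n$ sets, one can compute an axis-aligned ellipsoid of volume at most $(1+\epsilon)^nV_z$ that contains all but*

$$O\big((\alpha\log^2n+\epsilon^{-1}\log n)\,z\big)$$

*points of $\mathcal S$.*

*Proof* Consider a correctly initialized run. Steps 1 and 6 each delete at most $z$ points. By Lemma 4.3, the total is at most

$$B:=\Big(2+\alpha\big(1+8H\log(16n^2\Lambda)\big)+256\Lambda/\epsilon\Big)z.$$

On entering Step 6, we have $F(\mathcal T)\le\tau+2\xi+\zeta\le F^*+3\xi+\zeta$. After the trim, $F(\mathcal T)\le F^*+3\xi$ by Lemma 3.2. The returned ellipsoid therefore satisfies

$$\log\operatorname{vol}\mathcal E\le F^*+4\xi=F^*+\epsilon n/2\le F^*+n\log(1+\epsilon).$$

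It remains to find such a run. We try all $m$ anchors and, for each, all nonnegative values $\theta=\log(|x_j^i|/h_j)$. By (3), $|F^*|$ is bounded by a polynomial in the input length, so polynomially many multiples of $\xi$ include a correct target. Among the runs that delete at most $B$ points, we return the ellipsoid of least volume. □

Combining Theorem 4.1 with Proposition 2.2, applied with $\delta/2$, yields (1).

**Theorem 4.2** *Fix $\delta>0$. Under Assumption 2.1 and for $1/n\le\epsilon\le1$, a randomized polynomial-time algorithm computes, with high probability, an axis-aligned ellipsoid of volume at most $(1+\epsilon)^nV_z$ that contains all but $O((n^{1/4+\delta}+\epsilon^{-1}\log n)z)$ points of $\mathcal S$.*

**Remark 4.1** The choice $\epsilon=n^{-1/4}$ still discards only $O(n^{1/4+\delta}z)$ points. Thus the error in the $n$th root of the volume can tend to zero at no asymptotic cost.

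**Remark 4.2** We have treated logarithms and exponentials as exact. The quantities $g$, $\zeta$ and $t_p$ are needed only up to a small constant additive error, with $t_p$ rounded down. Rational $\sigma$ and $\mathcal E$ as in Proposition 2.1 can also be found by standard convex programming. Hence the algorithm is polynomial in the bit model, with a change only in the constants in $B$.

### 4.2 Justification of the Number of Discarded Points

We now show that the minimum union problem cannot be avoided, even with a much larger volume and an arbitrary convex output. As in [4, 5], the reduction turns a drop in the dimension of a span into a large drop in volume.

**Theorem 4.3** *Fix $c>0$. Suppose that a polynomial-time algorithm, on every instance satisfying Assumption 2.1, discards at most $b(n)z$ points and leaves a set whose convex hull has volume at most $2^{n^c}V_z$. Then the minimum union problem on $n\ge2$ sets has a polynomial-time $2b(n)$-approximation algorithm. In particular, under the hypergraph Dense versus Random conjecture, $b(n)=O(n^{1/4-\delta})$ is impossible for every $\delta>0$.*

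*Proof* Let $A_1,\dots,A_n\subseteq U$ and $p$ be given. Let $q\le|U|$ be the optimal value, which we may enumerate. Choose an integer

$$M>2^{n^c}\,n!\,\omega_n\,n^{n/2}(2n)^{n^2}$$

with polynomially many bits. For $u\in U$ and $s=1,\dots,2n$, define the point $x^{u,s}$ by

$$x_j^{u,s}=\begin{cases}Ms^j,&u\in A_j,\\0,&u\notin A_j.\end{cases}$$

Since Vandermonde matrices are nonsingular, any $n$ of the $2n$ points belonging to $u$ span the same subspace as the unit vectors $\{e^j:u\in A_j\}$.

Add $2n|U|+1$ copies of each of $0,e^1,\dots,e^n$, and set $z=2nq$. The copies ensure Assumption 2.1. Deleting the points that belong to an optimal union leaves $p$ coordinates with values in $[0,1]$. Hence

$$V_z\le\omega_n\,n^{n/2}(2n)^{n^2}M^{n-p}. \tag{7}$$

If the algorithm discards more than $2n|U|$ points, then $|U|<b(n)q$, and any $p$ sets form the required solution. Otherwise a copy of each of $0,e^1,\dots,e^n$ survives. Let $U'$ consist of the elements that lose more than $n$ of their points, and put $J:=\{j:A_j\subseteq U'\}$. Then $|U'|\le2b(n)q$.

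The surviving points that belong to $U\setminus U'$ span the coordinate subspace indexed by the complement of $J$. Choose a basis among them. Together with $0$ and the vectors $e^j$, $j\in J$, it forms a full-dimensional simplex. The basis vectors lie in $M\mathbb Z^n$, so this simplex has volume at least $M^{n-|J|}/n!$.

By (7) and the choice of $M$, we must have $|J|\ge p$. Any $p$ sets indexed by $J$ have their union in $U'$, which gives the approximation. The last assertion follows from Proposition 2.2. □

**Remark 4.3** For fixed $\epsilon$, Theorems 4.1 and 4.3 show unconditionally that the two problems have the same approximability up to a factor $O(\log^2n)$. The best general ellipsoid missing $z$ points has volume at most $V_z$, so Theorem 4.3 also applies to algorithms for general ellipsoids.

## 5 Core Sets of Dimension-Free Size

In this section the output need not be convex. A finite set is its own enclosure of volume zero, so the aim is a region that is determined by very few points and therefore generalizes. The points may now have real coordinates, and Assumption 2.1 is not needed.

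For a tuple $X$ of $t$ points, with repetitions allowed, let $s_j(X)$ be the sum of squared deviations of the $j$th coordinates from their mean $\bar x_j$. Put

$$\psi(X):=\Big(\prod_{j=1}^ns_j(X)\Big)^{1/n}.$$

If $X$ is drawn from $\mathcal S$ and $\rho:=e^{F(\mathcal S)/n}$, then (2) with uniform weights gives

$$n\psi(X)\le t\rho^2. \tag{8}$$

We write $X+x$ and $X-x$ for the insertion and removal of one entry. We will use the identity

$$s_j(X+x)=s_j(X)+\frac t{t+1}(x_j-\bar x_j)^2. \tag{9}$$

A *core* is a pair $(X,y)$, where $X$ has $t\ge12$ entries and $y$ is one more point. Its size is $t+1$, and its region is

$$\mathcal R(X,y):=\big\{x\in\mathbb R^n:\ \psi(X+x)\le\psi(X+y),\ \ \psi(X+x-x')\le\psi(X)\text{ for all }x'\in X\big\}.$$

By (9), membership can be tested in $O(nt)$ operations.

### 5.1 Analysis of the Regions

The next lemma bounds the volume of the region in terms of the core alone.

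**Lemma 5.1** *Every core satisfies $(\operatorname{vol}\mathcal R(X,y))^{1/n}\le\Phi(X,y)$, where*

$$\Phi(X,y):=t^{29/t}\sqrt{n\big(\psi(X+y)-\psi(X)\big)}+t^{-3/2}\sqrt{n\psi(X)}.$$

*Proof* Write $\psi=\psi(X)$. If $\psi=0$, then every point of the region shares a coordinate value with a point of $X$, so the region has volume zero. Assume that $\psi>0$. Define

$$\Delta(x):=\log\frac{\psi(X+x)}\psi,\qquad \Delta_0:=\frac{28\log t}t.$$

Split the region into $\mathcal R_1$, where $\Delta(x)\le\Delta_0$, and its remainder $\mathcal R_2$.

*The part $\mathcal R_1$.* Here $\Delta(x)\le\Delta_1:=\min\{\Delta_0,\Delta(y)\}$. Substitute

$$x_j=\bar x_j+\operatorname{sgn}(u_j)\sqrt{(1+1/t)\,s_j(X)\,(e^{u_j^2}-1)}.$$

By (9), $n\Delta(x)=\|u\|^2$. The derivative of $\operatorname{sgn}(u)\sqrt{e^{u^2}-1}$ is at most $e^{u^2}$, because $e^{u^2}-1\ge u^2$. On the ball $\|u\|^2\le n\Delta_1$, the Jacobian is therefore at most $((1+1/t)\psi)^{n/2}e^{n\Delta_1}$. Hence

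$$(\operatorname{vol}\mathcal R_1)^{1/n}\le e^{\Delta_1}\sqrt{(1+1/t)\,n\psi\Delta_1}.$$

We have $\psi\Delta_1\le\psi(X+y)-\psi$ and $e^{\Delta_1}\sqrt{1+1/t}\le t^{29/t}$. This gives the first term of $\Phi$.

*The part $\mathcal R_2$.* Let $Y=X+x$, and let $Y_i$ be $Y$ with the $i$th entry of $X$ removed. Put

$$\ell_{ij}:=1-\frac{s_j(Y_i)}{s_j(Y)},\qquad w_j:=\max_{i\le t}\log\frac1{1-\ell_{ij}}.$$

By (9), removing an entry from $Y$ decreases $s_j(Y)$ by $(t+1)/t$ times its squared deviation from the mean of $Y$. Thus $\sum_i\ell_{ij}\le(t+1)/t\le3/2$.

For each $j$, all but the largest of the $\ell_{ij}$ are therefore at most $3/4$. On that range, $-\log(1-\ell)\le2\ell$. Consequently,

$$\sum_{i=1}^t\log\frac1{1-\ell_{ij}}\le w_j+3.$$

For $x$ in the region, the condition $\psi(Y_i)\le\psi$ says that $-\frac1n\sum_j\log(1-\ell_{ij})\ge\Delta(x)$. Summing over $i$ gives

$$\frac1n\sum_jw_j\ge t\Delta(x)-3. \tag{10}$$

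Consider the function $f_j:=e^{w_j/4}(s_j(X)/s_j(Y))^{5/4}$, which depends on $x$ only through $x_j$. On $\mathcal R_2$, (10) and $t-5\ge t/2$ yield

$$\frac1n\sum_j\log f_j(x_j)\ge\frac{(t-5)\Delta(x)-3}4\ge\frac72\log t-\frac34. \tag{11}$$

To integrate $f_j$, first normalize so that $\bar x_j=0$ and $s_j(X)=1$. Let $b_i$ be the mean of the $j$th coordinates of $X$ without its $i$th entry. By (9), $s_j(Y)\ge1+x_j^2/2$ and $s_j(Y_i)\ge(x_j-b_i)^2/2$. Hence

$$\int f_j\le\sum_{i=1}^t\int_{\mathbb R}\frac{2^{1/4}\,du}{|u-b_i|^{1/2}(1+u^2/2)}\le2^{1/4}(4+\pi\sqrt2)\,t\le11t,$$

where we split each integral at $|u-b_i|=1$. Without the normalization, $\int f_j\le11t\sqrt{s_j(X)}$.

Markov's inequality for $\prod_jf_j$, together with (11), gives

$$(\operatorname{Vol}\mathcal R_2)^{1/n}\le11e^{3/4}t^{-5/2}\sqrt\psi.$$

Since $\omega_n\ge(2/\sqrt n)^n$ and $11e^{3/4}/2<12\le t$, we obtain $(\operatorname{vol}\mathcal R_2)^{1/n}\le t^{-3/2}\sqrt{n\psi}$. Subadditivity of the $n$th root completes the proof. □

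For $\epsilon\in(0,1]$, let $K$ be the least integer $K\ge13$ with $12+30\log^2K\le\epsilon K/2$. Then $K=O(\epsilon^{-1}\log^2(2/\epsilon))$.

**Theorem 5.1** *Every nonempty finite $\mathcal S\subset\mathbb R^n$ has a core $(X,y)$ of size at most $K$, drawn from $\mathcal S$, such that*

$$\mathcal S\subseteq\mathcal R(X,y),\qquad \operatorname{vol}\mathcal R(X,y)\le\Phi(X,y)^n\le(1+\epsilon)^ne^{F(\mathcal S)}.$$

*Proof* For $12\le t\le K$, let $X_t$ maximize $\psi$ over $t$-tuples from $\mathcal S$, and write $\psi_t=\psi(X_t)$. Let $y_t\in\mathcal S$ maximize $\psi(X_t+y)$. By these choices, $\mathcal S\subseteq\mathcal R(X_t,y_t)$.

If $\rho=0$, then $\Phi=0$ by (8). Otherwise put $\delta_t:=n(\psi_{t+1}-\psi_t)/\rho^2$, which is nonnegative by (9). By (8),

$$\Phi(X_t,y_t)\le\big(t^{29/t}\sqrt{\delta_t}+1/t\big)\rho,\qquad \sum_{t=12}^{K-1}\delta_t\le K.$$

Suppose that $\Phi(X_t,y_t)>(1+\epsilon)\rho$ for all $12\le t<K$. Since $1-1/t\ge t^{-1/t}$ in this range,

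$$\delta_t>(1+\epsilon)^2t^{-60/t}\ge(1+\epsilon)^2\Big(1-\frac{60\log t}t\Big).$$

Summing gives

$$K\ge(1+\epsilon)^2(K-12-30\log^2K)\ge(1+\epsilon)^2(1-\epsilon/2)K>K,$$

a contradiction. Thus some $t<K$ has $\Phi(X_t,y_t)\le(1+\epsilon)\rho$, and Lemma 5.1 applies. □

### 5.2 Outliers, Several Centers and Generalization

As for balls [2], cores of bounded size can be enumerated.

**Theorem 5.2** *Let $m\ge2$ and $\epsilon\in(0,1]$. Suppose that $k$ axis-aligned ellipsoids, each of volume at most $V$, cover all but $z$ of $m$ given points. In $n\,m^{O(kK)}$ operations, and without knowing $V$, one can find $k$ cores of size at most $K$ whose regions cover all but $z$ of the points and each have volume at most $(1+\epsilon)^nV$.*

*Proof* Enumerate all $k$-tuples of cores of size at most $K$ drawn from the input. Among those whose regions miss at most $z$ points, minimize the largest value of $\Phi$.

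Apply Theorem 5.1 to the input points in each comparison ellipsoid. For an ellipsoid containing none, use a core made of one repeated point, for which $\Phi=0$. This gives a feasible tuple with $\omega_n\Phi^n\le(1+\epsilon)^nV$ for every core. The claim follows from Lemma 5.1. □

The standard sample compression argument [11] now gives a guarantee for unseen points.

**Theorem 5.3** *Let $\mu$ be any probability measure on $\mathbb R^n$, and let $\epsilon,\eta,\nu\in(0,1]$ and $k$ be given. Suppose that a union of $k$ axis-aligned ellipsoids, each of volume at most $V$, has measure at least $\nu$. From*

$$N=O\big(kK\eta^{-2}\log(kK/\eta)\big)$$

*independent samples, one can compute in $n\,N^{O(kK)}$ operations $k$ regions such that, with probability at least $9/10$, each has volume at most $(1+\epsilon)^nV$ and their union has measure at least $\nu-\eta$.*

*Proof* Run the algorithm of Theorem 5.2 on the sample, requiring that at least $(\nu-\eta/3)N$ points be covered. By Hoeffding's inequality, the comparison ellipsoids meet this requirement except with probability $e^{-2\eta^2N/9}$. This gives the volume bound.

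There are at most $N^{2kK}$ ways to specify $k$ cores by sample indices. Fix one, and let $Z$ be the union of its regions. The samples not used in the cores are independent of $Z$. Except with probability $e^{-2\eta^2N/9}$, at most $(\mu(Z)+\eta/3)N$ of them lie in $Z$.

For the stated $N$, the failure probabilities sum to at most $1/10$, and $kK\le\eta N/3$. The selected union then satisfies $\nu-\eta/3\le\mu(Z)+2\eta/3$. □

### 5.3 Justification of the Size and Shape of the Regions

The first example shows that Theorem 5.1 is optimal up to the logarithmic factor.

**Example 5.1** Suppose that some measurable rule assigns regions to tuples of at most $t$ points and achieves, in every dimension, the containment and the volume factor $(1+\epsilon)^n$ of Theorem 5.1. Let $\mathcal S$ consist of $t+1$ independent standard Gaussian vectors, and let $n\to\infty$. With probability tending to one, $\mathcal S$ lies in a ball about its mean with squared radius $(1+o(1))nt/(t+1)$.

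If $(1+\epsilon)^2t/(t+1)<1$, every set of the permitted volume has Gaussian measure $o(1)$, since a centered ball maximizes this measure for a given volume. However, each of the boundedly many index patterns omits a point, which is independent of the corresponding region. With probability tending to one, no region of the permitted volume then contains $\mathcal S$. Hence $(1+\epsilon)^2\ge1+1/t$, and so $t\ge1/(3\epsilon)$.

The second example shows that Theorem 5.3 fails for convex outputs, even with an arbitrary volume factor $\Gamma(n)$.

**Example 5.2** Let $n$ be even, and let $J$ be a uniformly random set of $n/2$ coordinates. Let $\mu$ give mass $1/2$ to the uniform distribution on the unit ball and mass $1/n$ to each point $Me^j$, $j\in J$, where $M\ge1$. Its support lies in an axis-aligned ellipsoid of volume $V=\omega_nM^{n/2}$.

Suppose that a convex set $C$ has $\mu(C)\ge0.9$ and $\operatorname{Vol}C\le\Gamma(n)V$. Put $I:=\{j:Me^j\in C\}$. Then $|I\cap J|\ge0.4n$, and $C$ contains at least four fifths of the unit ball. By separation, $C$ contains a ball about the origin of radius $c_n\in(0,1]$ depending only on $n$. Thus $\operatorname{Vol}C\ge c_n^nM^{|I|}/n!$, which forces $|I|\le n/2$ when $M$ is large.

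A sample of size at most $n/10$ reveals at most $n/10$ elements of $J$. Every other index lies in $J$ with conditional probability at most $1/2$. Any output with $|I|\le n/2$ therefore has conditional expectation $\mathbb E|I\cap J|\le0.3n$. By Markov's inequality, the probability of success is at most $3/4$.

## 6 Concluding Remarks

We studied the two problems proposed at the end of [1], allowing a factor $(1+\epsilon)^n$ in volume. For an axis-aligned ellipsoid with outliers and fixed $\epsilon$, the number of discarded points is governed by Minimum $k$-Union. The exponent $1/4$ is attained up to an arbitrary $\delta>0$, and it is optimal under the hypergraph Dense versus Random conjecture. With nonconvex regions, no additional outliers are needed, any fixed number of centers can be handled, and the core sets have size independent of the dimension.

Three questions remain open. We do not know whether the term $\epsilon^{-1}\log n$ in (1) is necessary. Because of it, we do not improve on $O(nz)$ discarded points when the volume itself must be within a constant factor. We also do not know whether the enumeration in Theorem 5.2 can be replaced by a method polynomial in $1/\epsilon$. Finally, our lower bound covers general ellipsoids but our algorithm does not, and their correct exponent is undetermined.
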